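# On a Complete Separable Metric Space, No Estimator Based on the Distance-Ordered Responses Is Universally Consistent Unless k-N-N Is

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation, in $L^1$, of the conditional density of a scalar response given a functional covariate. The covariate lies in a separable metric space that is complete or, more generally, Borel in its completion. We ask whether signed weights, local linear corrections or data-driven numbers of neighbors can make the k-nearest neighbors (k-N-N) method universally consistent on spaces where its plain version is not. Call an estimator *ordinal* if it depends only on the query and on the list of all responses, sorted by distance to the query with ties broken at random. We prove that a universally consistent ordinal estimator exists if and only if the space is σ-finite dimensional in the sense of Nagata, in which case plain k-N-N already suffices. The same criterion governs arbitrary functions of a prescribed number $o(n)$ of nearest observations, and k-N-N with any globally selected $k$. In infinite-dimensional Hilbert space, $L^p[0,1]$ and $C[0,1]$, even the exact distances to the query are insufficient. There we construct two everywhere different conditional densities that produce the same law of responses and distances at all queries outside a set of probability ε.

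## 1. Introduction

Much of nonparametric functional data analysis handles the curves only through their distances to the curve at which a prediction is wanted [1]. The conditional density estimator of Almanjahie, Kaid, Laksaci and Rachdi [2] is a pure instance. Its window is given by the k-N-N method, its local linear regressor is the distance to the query itself, and its numbers of neighbors are chosen by cross-validation.

Consistency is proved in [2] under Hölder and small ball conditions. Without regularity conditions, plain k-N-N can fail in a function space. This raises the question of whether the failure comes from crude averaging, which such refinements might repair, or from the information that they all use.

### 1.1. Related Works

On the methodological side, functional k-N-N smoothing was studied in [3], data-driven numbers of neighbors in [4], and local linear fitting with one scalar regressor in [5]. For vector covariates, Ref. [6] reduces the bias with signed weights attached to the ranks. Ref. [7] selects $k$ at each query from the ordered labels. Refs. [8,9] extrapolate the responses to distance zero.

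On the theoretical side, Stone [10] proved the universal consistency of k-N-N in $\mathbb R^m$, and Refs. [11,12] linked consistency to the differentiation of measures. Preiss [13] identified σ-finite Nagata dimension as the condition for differentiation to hold for every measure; see also [14,15]. Pestov [16] recently proved that this condition is necessary for the universal consistency of the plain k-N-N classifier on a complete separable space. Ref. [17] continues the study of k-N-N regression in metric spaces. In contrast, the prototype rules of [18,19] are universally consistent on every separable metric space, but they use distances between sample points.

Finally, Davies [20] found a compact metric space carrying two distinct probability measures that agree on all balls. This cannot happen in a separable Banach space [21], although the density theorem can fail there [22].

### 1.2. Contribution

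The necessity theorem of [16] concerns one algorithm. We show that the same obstruction holds for every measurable way of processing the ordered responses, even when all $n$ of them are used and the processing varies with the query. We also show that, off the σ-finite dimensional spaces, one distribution defeats every global choice of $k$ at every sample size. Lastly, we reproduce Davies's phenomenon in Hilbert space, exactly and for all radii, outside a set of centers of probability ε.

The idea of placing light atoms near many mutually distant points goes back to Preiss (see [12,15,16]). Lemma 1 below is essentially known, and Theorem 2(b) is a direct use of that idea. The main new results are Theorem 2(a), Theorem 2(c) and Theorem 3.

### 1.3. Organization

Section 2 defines the estimators and the geometric condition. Section 3 states the theorems and reduces them to four lemmas. Section 4 draws consequences, and Section 5 concludes. The lemmas are proved in Section 6.

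## 2. Methodology: Notations and Background

### 2.1. The Model and the Estimators

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a metric space. Let $\mu$ be the law of $X$, let $f(\cdot|x)$ be the conditional density of $Y$, and let $B(x,r)$ be the open ball.

Take independent uniform variables $U_i$, independent of the sample. For a query $x$, sort the observations by the lexicographic order of $(d(x,X_i),U_i)$, and denote the result by $(X_{(i)},Y_{(i)})_{i\le n}$.

The risk of an estimator $f_n$ is
$$R_n(f)=\mathbb E\int\|f_n(\cdot|x)-f(\cdot|x)\|_1\,\mu(dx).$$
It is at most 2 when $f_n(\cdot|x)$ is a density. The estimator is *universally consistent* if $R_n(f)\to0$ for all $\mu$ and $f$.

The plain k-N-N estimator is
$$\hat f_{k,b}(y|x)=\frac1{kb}\sum_{i=1}^kK\Big(\frac{y-Y_{(i)}}b\Big).\tag{1}$$
We compare it with three classes of estimators. In each, $T_n$ is an arbitrary jointly measurable function, which may also use independent randomization.

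- **Ordinal:** $f_n(y|x)=T_n(y,x;Y_{(1)},\dots,Y_{(n)})$.
- **Local:** $f_n(y|x)=T_n\big(y,x;(X_{(i)},Y_{(i)})_{i\le k_n}\big)$, for a deterministic sequence $k_n=o(n)$.
- **Radial:** $f_n(y|x)=T_n\big(y,x;(d(x,X_{(i)}),Y_{(i)})_{i\le n}\big)$.

The methods of [6,7] are ordinal. Those of [8,9], and that of [2] for given numbers of neighbors, are radial.

A *data-driven pair* $(k,b)$ is any measurable function of the whole sample and of the $U_i$ with values in $\{1,\dots,n\}\times(0,\infty)$. It does not depend on the query. Cross-validation is an example.

Fix a $C^\infty$ density $g_0$ supported in $[0,1]$, and put $g_1=g_0(\cdot-3)$. For a Borel set $A\subset\mathcal F$, let $f^A(\cdot|x)$ equal $g_0$ if $x\in A$ and $g_1$ otherwise.

### 2.2. Functional Framework: General Assumptions

**Assumption 1** (Space Condition). *$\mathcal F$ is separable and is a Borel subset of its completion $\overline{\mathcal F}$.*

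This covers all complete separable spaces and, for example, continuous curves under the $L^2$ distance. For a semi-metric, one first identifies curves at distance zero.

**Assumption 2** (Kernel Condition). *$K$ is a bounded probability density supported in $[-1,1]$.*

For $N\ge2$, an *$N$-star of scale $s$* consists of a center $z\in\mathcal F$ and leaves $x_1,\dots,x_N\in\overline{\mathcal F}$ such that
$$d(x_i,z)<s\quad\text{and}\quad d(x_i,z)<d(x_i,x_j)\qquad\text{for all }i\ne j.$$
A set $A\subset\overline{\mathcal F}$ is *finite dimensional* if, for some $N$ and $s$, no $N$-star of scale $s$ has all its leaves in $A$. Since the inequalities are strict, the closure of such a set is also finite dimensional. A countable union of finite dimensional sets is *σ-finite dimensional*. This is the notion of Nagata and Preiss used in [13–16].

## 3. Main Results and Proofs

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

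1. *$\mathcal F$ is σ-finite dimensional.*
2. *The estimator (1) is universally consistent for all deterministic sequences with $k_n/n\to0$, $b_n\to0$ and $k_nb_n\to\infty$.*
3. *Some ordinal estimator is universally consistent.*
4. *Some local estimator is universally consistent.*
5. *The estimator (1) is universally consistent for some sequence of data-driven pairs.*

When these conditions fail, the risk can approach the largest possible distance between two densities.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $\mathcal F$ is not σ-finite dimensional, and let $\varepsilon>0$.*

*(a) If an ordinal estimator is consistent whenever $\mu$ has finite support, then there are a law $\mu$ and a compact set $\Gamma$ with $\limsup_nR_n(f^\Gamma)\ge2-\varepsilon$.*

*(b) The same conclusion holds for a local estimator that is consistent whenever $X$ and $Y$ are independent.*

*(c) There is one pair $(\mu,f)$ for which (1) has $R_n(f)\ge2-\varepsilon$ for every $n$ and every data-driven pair $(k,b)$.*

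The next result gives the estimator the values of the distances as well.

**Theorem 3.** *Suppose that $\mathcal F$ is separable and contains an isometric copy of $\ell^2$. For every $\varepsilon>0$, there are a compactly supported law $\mu$, a Borel set $A$ and a compact set $\Gamma$ with $\mu(\Gamma)\ge1-\varepsilon$ such that*
$$\mu(A\cap B(x,r))=\tfrac12\,\mu(B(x,r))\qquad\text{for all }x\in\Gamma,\ r>0.\tag{2}$$
*Every radial estimator, even one designed for this $\mu$, satisfies*
$$R_n(f^A)+R_n(f^{\mathcal F\setminus A})\ge2(1-\varepsilon)\qquad\text{for all }n.$$

The hypothesis holds for $L^p[0,1]$, $1\le p<\infty$, through the span of independent Gaussian variables. It holds for $C[0,1]$ by the Banach–Mazur theorem.

The proofs rest on four lemmas, the first three under Assumptions 1 and 2.

**Lemma 1.** *Statement 1 of Theorem 1 implies statement 2.*

In the next lemma, the observations carry labels $L_i\in\{0,1\}$, which are sorted in the same way as the responses.

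**Lemma 2.** *Suppose that $\mathcal F$ is not σ-finite dimensional. Let $0<\varepsilon<1$ and $k_n=o(n)$. Let $p_n:\mathcal F\times\{0,1\}^n\to[0,1]$ be Borel functions such that*
$$\mathbb E\,p_n(x;L_{(1)},\dots,L_{(n)})\to1\tag{3}$$
*whenever $(X,L)$ has finite support, $\mathbb P(X=x)>0$ and $\mathbb P(L=1|X=x)=1$. Then there are a law $\mu$, a compact set $\Gamma$ with $\mu(\Gamma)\ge1-\varepsilon$, and integers $n_j\uparrow\infty$ such that, for $L=\mathbf 1\{X\notin\Gamma\}$ and along $n=n_j$,*
$$\inf_{x\in\Gamma}\mathbb E\,p_n(x;L_{(1)},\dots,L_{(n)})\to1,\tag{4}$$
$$\inf_{x\in\Gamma}\mathbb P\big(X_{(i)}\notin\Gamma\text{ for all }i\le k_n\big)\to1.\tag{5}$$

**Lemma 3.** *Suppose that $\mathcal F$ is not σ-finite dimensional, and let $0<\varepsilon<1/4$. There are a law $\mu$ and disjoint compact sets $\Gamma_1,\dots,\Gamma_M$ with the following property for every $n$ and every data-driven $k$. With probability at least $1-4\varepsilon$, an independent query $x\sim\mu$ lies in some $\Gamma_m$, and fewer than $\varepsilon k$ of its $k$ nearest neighbors lie in that same $\Gamma_m$.*

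**Lemma 4.** *For every $\varepsilon>0$, there are a nonzero, finite, compactly supported signed measure $\xi$ on $\ell^2$ and a compact set $\Gamma$ such that $|\xi|(\Gamma)\ge(1-\varepsilon)|\xi|(\ell^2)$ and $\xi(B(x,r))=0$ for all $x\in\Gamma$, $r>0$.*

**Proof of Theorem 2.** It suffices to obtain bounds that tend to 2 as $\varepsilon\to0$.

(a) For $\ell\in\{0,1\}^n$, take independent variables $Y_i'\sim g_{\ell_i}$, and set
$$p_n(x;\ell)=\mathbb P\big(\|T_n(\cdot,x;Y_1',\dots,Y_n')-g_1\|_1\le\varepsilon\big).$$
This function is Borel by Fubini's theorem. Given a law of $(X,L)$ as in (3), draw $Y$ from $g_L$. The risk is then at least $\varepsilon\,\mu(\{x\})(1-\mathbb Ep_n)$, so consistency gives (3). Since $\|g_0-g_1\|_1=2$, relation (4) yields
$$\limsup_nR_n(f^\Gamma)\ge(2-\varepsilon)(1-\varepsilon).$$

(b) Apply Lemma 2 with $p_n\equiv1$. Couple the samples from $f^\Gamma$ and from $f^\emptyset\equiv g_1$ so that they differ only in the responses of the points of $\Gamma$. The two estimates at $x$ coincide on the event in (5). Along $n_j$, we obtain
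$$R_n(f^\Gamma)\ge2(1-\varepsilon)-o(1)-R_n(f^\emptyset),$$
and $R_n(f^\emptyset)\to0$ by hypothesis.

(c) Use Lemma 3 and put $t=1+\|K\|_\infty/\varepsilon$. Let $f(\cdot|x)=g_0(\cdot-tm)$ on $\Gamma_m$, and $f(\cdot|x)=g_0$ elsewhere. For every $b$, we have $b^{-1}K(u/b)\le\|K\|_\infty/|u|$. Hence the kernel centered at the response of a point outside $\Gamma_m$ gives mass at most $\varepsilon$ to $[tm,tm+1]$. On the event of Lemma 3, the density (1) therefore gives this interval mass at most $2\varepsilon$, while $f(\cdot|x)$ gives it mass one. Thus $R_n(f)\ge2(1-2\varepsilon)(1-4\varepsilon)$. □

**Proof of Theorem 1.** Lemma 1 gives $1\Rightarrow2$. With deterministic parameters as in statement 2, the estimator (1) is both ordinal and local, so 2 implies 3, 4 and 5. Each of these implies 1 by Theorem 2. □

**Proof of Theorem 3.** Take $\xi$ from Lemma 4. Let $\mu=|\xi|/|\xi|(\ell^2)$, and let $A$ be the positive set of a Hahn decomposition of $\xi$. Then (2) holds. Under both $f^A$ and $f^{\mathcal F\setminus A}$, and for every $x\in\Gamma$, the response is consequently independent of $d(x,X)$ and has density $(g_0+g_1)/2$. A radial estimate at $x$ thus has the same law in the two models. The two targets are at $L^1$ distance 2, so the triangle inequality and integration over $\Gamma$ finish the proof. □

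## 4. Discussion on the Impact of the Main Results

**Local linear estimator vs. plain k-N-N estimator.** Let $\flat_l(y)$ be the distance from $y$ to the $l$-th nearest response. Consider
$$\tilde f(y|x)=\sum_{i\le k_n}w_i\,K\Big(\frac{y-Y_{(i)}}{\flat_l(y)}\Big),\tag{6}$$
with undefined terms set to zero. Here $k_n,l_n=o(n)$ are deterministic. The real weights $w_i$ and the integer $l\le l_n$ may depend measurably on $x$, $y$ and the entire sample. This form includes the estimator of [2] with any selection of its two numbers of neighbors below $k_n$ and $l_n$. It also includes local polynomial fits of any degree.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $\mathcal F$ is not σ-finite dimensional. Given $k_n,l_n=o(n)$ and $0<\varepsilon<1$, there are $\mu$ and $\Gamma$ such that every estimator (6) has $\limsup_nR_n(f^\Gamma)\ge1-\varepsilon$.*

**Proof.** Apply Lemma 2 with $p_n\equiv1$. With probability tending to one, at least $l_n$ responses lie in $[0,1]$, and then $\flat_l\le1$ on $[0,1]$. On the event in (5), all the responses in the sum (6) lie in $[3,4]$. When both events occur, $\tilde f(\cdot|x)$ vanishes on $[0,1]$, which carries $f^\Gamma(\cdot|x)$ for $x\in\Gamma$. □

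Our counterexamples are smooth in $y$ but discontinuous in $x$. They do not contradict the theorem of [2], which assumes Hölder continuity. They show that cross-validation and local linear fitting cannot replace such assumptions.

**Vector data vs. functional data.** For the usual sets of curves, the criterion is easy to check.

**Corollary 2.** *Let $\mathcal F$ be a subset of a normed space, under Assumptions 1 and 2. The statements of Theorem 1 hold if that space has finite dimension. They fail if $\mathcal F$ contains a complete convex set of infinite affine dimension.*

**Proof.** If $\|u-v\|>\|u\|\ge\|v\|>0$, the triangle inequality gives $\big\|u/\|u\|-v/\|v\|\big\|>1$. In finite dimension, compactness of the sphere therefore bounds the number of leaves of a star.

Now suppose that countably many closed finite dimensional sets cover the convex set. By Baire's theorem, one of them contains a nonempty relatively open part of it, and hence a ball of an affine subspace of every finite dimension. By Dvoretzky's theorem, such balls contain stars with arbitrarily many leaves at arbitrarily small scales. This is a contradiction. □

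In particular, restricting the curves to a Lipschitz ball, under the $L^2$ or the uniform distance, does not help.

**Conditional density vs. classification.** In Lemma 2, take $p_n$ to be the probability that a classifier predicts 1. Off the σ-finite dimensional spaces, every ordinal classifier that is consistent for finitely supported laws then has an error with upper limit at least $1-\varepsilon$ on some noiseless problem. The k-N-N case gives the necessity theorem of [16].

**Most queries vs. almost all queries.** In Hilbert space, Theorem 3 fails for $\varepsilon=0$, by a standard positive definiteness argument. Suppose that (2) holds for $\mu$-almost every $x$, and put $\xi=(2\cdot\mathbf 1_A-1)\mu$. Then
$$0=\iint e^{-\|x-z\|^2}\xi(dx)\,\xi(dz)=\sum_{m\ge0}\frac{2^m}{m!}\Big\|\int z^{\otimes m}e^{-\|z\|^2}\xi(dz)\Big\|^2.$$
All moments of $e^{-\|z\|^2}\xi$ vanish, and so does its characteristic functional. Hence $\xi=0$, which contradicts $|\xi|=\mu$.

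## 5. Conclusions and Perspectives

Under Assumption 1, the ordered responses permit universal consistency exactly when their plain average achieves it. Beyond the σ-finite dimensional spaces, a universally consistent method needs more geometric information. In $L^p[0,1]$ and $C[0,1]$, the distances to the query do not supply enough.

Two questions are left open. We have not characterized the metric spaces that admit a universally consistent radial estimator, nor extended Theorem 3 to every infinite-dimensional Banach space. We also do not know whether a radial estimator can be consistent for all measurable $f$ when $\mu$ is Wiener measure.

## 6. Proofs of the Intermediate Results

### 6.1. Sufficiency

**Proof of Lemma 1.** We follow [11–14].

*Step 1: a maximal inequality.* Let $A\subset\mathcal F$ be relatively closed and finite dimensional, with constants $N$ and $s$. For an integrable $\psi\ge0$ and $\lambda>0$, let $E$ be the set of $x\in A$ such that
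$$\int_{B(x,r)}\psi\,d\mu>\lambda\,\mu(B(x,r))\quad\text{for some }r<s.$$
By left continuity in $r$, rational radii suffice. Thus $E$ is an increasing union of Borel sets $E'$, each defined by finitely many radii.

Assign one admissible radius to each point of $E'$, and go through the radii in decreasing order. At radius $r$, select a maximal family of points that have this radius, are not yet covered, and have mutual distances at least $r$. The selected balls form a countable cover of $E'$, and none contains the center of another. A point of $\mathcal F$ lying in $N$ of them would be the center of an $N$-star of scale $s$. Therefore
$$\mu(E)\le N\lambda^{-1}\int\psi\,d\mu.$$

*Step 2: differentiation.* Bounded continuous functions are dense in $L^1(\mu)$, and countably many such sets $A$ cover $\mathcal F$. By Step 1, the ball averages of each bounded Borel function converge to it almost everywhere. Apply this to $z\mapsto\|f(\cdot|z)-u\|_1$, for $u$ in a countable dense set of densities. By the triangle inequality, for almost every $x$, the average of
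$$\psi_x(z)=\|f(\cdot|z)-f(\cdot|x)\|_1$$
over $B(x,r)$ tends to zero as $r\to0$. The same holds for closed balls, which are decreasing limits of open ones.

*Step 3: the estimator.* Fix such an $x$ in the support of $\mu$. Let $(\rho,U)$ be the $(k_n+1)$-th smallest of the pairs $(d(x,X_i),U_i)$. Then $\rho\to0$ in probability. Given $(\rho,U)$, the first $k_n$ covariates, taken in random order, are independent with law proportional to
$$(1-U)\,\mu|_{\{d(x,\cdot)<\rho\}}+U\,\mu|_{\{d(x,\cdot)\le\rho\}}.$$
Since $\psi_x\le2$ and $\psi_x(x)=0$, it follows that
$$\Delta_n:=\mathbb E\,k_n^{-1}\sum_{i\le k_n}\psi_x(X_{(i)})\to0.$$

Given the covariates and the $U_i$, couple the $Y_{(i)}$ with independent draws from $f(\cdot|x)$, with disagreement probabilities $\psi_x(X_{(i)})/2$. The expected $L^1$ error of (1) at $x$ is then at most $\Delta_n$ plus that of an ordinary kernel density estimator based on $k_n$ such draws. The latter tends to zero for every density when $b_n\to0$ and $k_nb_n\to\infty$ [23]. Dominated convergence in $x$ completes the proof. □

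### 6.2. A Tree of Stars

Suppose that $\mathcal F$ is not σ-finite dimensional. In this subsection, open sets, balls and closures refer to $\overline{\mathcal F}$. We use three classical facts.

- If a Borel subset of a Polish space cannot be covered by countably many members of a given family of closed sets, then it contains a $G_\delta$ set that cannot be so covered [24].
- Countably many real Borel functions on a Polish space have continuous restrictions to a common dense $G_\delta$ set ([25], Theorem 8.38).
- Given $m$, $c$ and $N$, there is $N_0$ such that every coloring of $\{1,\dots,N_0\}^m$ with $c$ colors is constant on some product of $m$ sets of size $N$ (the product Ramsey theorem [26]).

**Lemma 5.** *Given countably many real Borel functions on $\mathcal F$, there is a nonempty set $Z\subset\mathcal F$, which is $G_\delta$ in $\overline{\mathcal F}$, with two properties. The restrictions of these functions to $Z$ are continuous. For every $N$, each open set meeting $Z$ contains an $N$-star whose leaves are in $Z$. In particular, no point of $Z$ is isolated in $\mathcal F$.*

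**Proof.** The first fact gives a $G_\delta$ set $G\subset\mathcal F$ that is not σ-finite dimensional. (If $\mathcal F$ is complete, take $G=\mathcal F$.) Remove from $G$ all its relatively open σ-finite dimensional subsets. By the Lindelöf property, the removed set is σ-finite dimensional. The remainder $Z^*$ is thus a nonempty $G_\delta$ set, and none of its nonempty relatively open subsets is finite dimensional.

Let $Z$ be the dense $G_\delta$ subset of $Z^*$ given by the second fact. For $x\in Z$ and $s>0$, the closure of $Z\cap B(x,s)$ contains $Z^*\cap B(x,s)$. So $Z\cap B(x,s)$ is not finite dimensional, and it contains the leaves of an $N$-star of scale $s$. That star lies in $B(x,2s)$. □

A *stage* consists of a finite family $\mathcal C$ of open sets meeting $Z$, called *cells*, and a finite set $H\subset\mathcal F$ of *hubs*, with the following property.

**(S)** If $x,x'$ lie in one cell, and $v$ is a hub or a point of another cell, then $d(x,x')<d(x,v)$.

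In particular, the cells are disjoint and contain no point of $H$.

**Lemma 6.** *Let $(\mathcal C,H)$ be a stage, $W\supset Z$ an open set, and $r>0$. For each $C\in\mathcal C$, let an integer $N_C\ge2$ and an open set $C^\circ\subset C$ meeting $Z$ be given. One can choose, for each $C$, a point $z_C\in C\cap\mathcal F$ and $N_C$ open sets meeting $Z$, called its children, of diameter at most $r$ and with closures in $C^\circ\cap W$. The children and $H^+=H\cup\{z_C:C\in\mathcal C\}$ form a stage, and the following hold.*

**(H)** *If $x,x'$ lie in different children of $C$, then $d(x,z_C)<d(x,x')$.*

**(R)** *Let $G_C$ be the intersection of $Z$ with the union of the children of $C$. Let $G,G'$ be two distinct sets among the singletons of $H^+$ and the sets $G_{C'}$ with $C'\ne C$. Then the sign of $d(x,v)-d(x,v')$, taken in $\{-1,0,1\}$, is constant on $G_C\times G\times G'$.*

**Proof.** Put $N=\max_CN_C$ and $c=3^{(|H|+2|\mathcal C|)^3}$. Take $N_0$ from the product Ramsey theorem with $m=|\mathcal C|$.

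In each $C^\circ$, choose an $N_0$-star with leaves in $Z$, and call its center $z_C$. All the leaves, centers and old hubs are distinct. Replace each leaf by a ball so small that (S), (H) and the conditions on diameters and closures hold. Call these balls *candidates*. These properties persist when candidates are shrunk or discarded.

Next we stabilize ties. Call a *site* either a singleton of $H^+$ or the intersection of a candidate with $Z$. Consider three distinct sites, the first coming from a candidate. On their product, the continuous function $d(x,v)-d(x,v')$ either vanishes identically or is nonzero at some point. In the second case, shrink the candidates involved around the coordinates of that point, so that the sign becomes constant. After finitely many steps, every such triple has a constant sign.

Now consider a choice of one candidate in each cell. Color it by the array of signs of the triples formed from the chosen candidates and $H^+$, indexed by the parent cells and the hubs. There are at most $c$ colors. Keep a monochromatic product with $N$ candidates in each cell; this gives (R). Finally, discard all but $N_C$ of the candidates in $C$. □

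Write $Z=\bigcap_jW_j$ with $W_j$ open. Start from $\mathcal C_0=\{\overline{\mathcal F}\}$ with no hub. Obtain stage $j$ from stage $j-1$ by Lemma 6, with $W=W_j$ and $r=2^{-j}$. The choices of $C^\circ$ and $N_C$ remain free.

Each branch of this tree converges to one point of $Z$, and these points form a compact set $\Gamma$ that contains no hub. Let $\nu$ be the probability measure on $\Gamma$ that divides the mass of each cell equally among its children. For numbers $\theta_j>0$ with sum $\theta<1$, define
$$\mu=(1-\theta)\nu+\sum_{j\ge1}\theta_j\sum_{C\in\mathcal C_{j-1}}\nu(C)\,\delta_{z_C}.\tag{7}$$

Let $D\in\mathcal C_j$ be a child of $C$. The only hubs in $D$ are those of $D$ and of its descendants, so $\mu(D)\le\nu(D)$. By (H), and by (S) at stages $j$ and $j-1$, every $x\in\Gamma\cap D$ sees the points of $\Gamma$ and the hubs in the following strict order of distance:
$$\text{those in }D,\quad\text{then }z_C,\quad\text{then the others in }C,\quad\text{then those outside }C.\tag{8}$$

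### 6.3. Necessity

**Proof of Lemma 2.** The plan is to make the hub near a query indistinguishable from an atom at the query itself.

*Step 1: profiles.* Let $\eta:(0,1)\to[0,1]$ be a step function. Draw $n$ independent uniform points $V_i$, and give them conditionally independent Bernoulli$(\eta(V_i))$ labels. Let $Q_n(\eta)$ be the law of the labels, read in increasing order of $V_i$. A coupling gives
$$d_{TV}(Q_n(\eta),Q_n(\eta'))\le n\|\eta-\eta'\|_1.\tag{9}$$

Suppose that a law of $(X,L)$ is carried by finitely many *blocks* in $\mathcal F$, each strictly nearer to $x$ than the next. Suppose also that, within each block, either the label or the distance to $x$ is constant. Since ties are broken at random, the ordered labels then have law $Q_n(\eta)$. The successive steps of this *profile* $\eta$ have the masses of the blocks as lengths and their mean labels as heights.

Put $P_n(x,\eta)=\int p_n(x;\ell)\,Q_n(\eta)(d\ell)$. Apply Lemma 5 to all the functions $p_n(\cdot;\ell)$, so that each $P_n(\cdot,\eta)$ is continuous on $Z$.

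A point $x\in Z$ is not isolated, so it has infinitely many distinct distances to points of $\mathcal F$. Any step function is therefore the profile at $x$ of a finitely supported law whose first block is $\{x\}$. By (3),
$$P_n(x,\eta)\to1\quad\text{for }x\in Z,\text{ whenever the first step of }\eta\text{ has height }1.\tag{10}$$

*Step 2: the order of the choices.* Put $n_0=1$. Suppose that stage $j-1$ and $n_{j-1}$ are fixed, and set $\theta_j=\varepsilon2^{-j}/n_{j-1}$. Consider the following finite list of *groups*:

- the hubs $z_C$ for $C\in\mathcal C_{i-1}$ and $i\le j$, with masses $\theta_i\nu(C)$ and label 1;
- the sets $\Gamma\cap C$ for $C\in\mathcal C_{j-1}$, with masses $(1-\theta_1-\dots-\theta_j)\nu(C)$ and label 0.

Their masses and labels are already known, although stage $j$ has not been built. Let $\mathcal E_j$ be the finite set of profiles obtained by arranging these groups into ordered blocks, the first block being a single hub.

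Pick $x_C\in C\cap Z$ for each $C\in\mathcal C_{j-1}$. By (10) and $k_n=o(n)$, there is $n_j>n_{j-1}$ such that, for all these $C$ and all $\eta\in\mathcal E_j$,
$$P_{n_j}(x_C,\eta)>1-2^{-j},\qquad\mathbb P\big(\mathrm{Bin}(n_j,\theta_j\nu(C))<k_{n_j}\big)\le2^{-j}.\tag{11}$$
By continuity, the first inequality holds throughout $C^\circ\cap Z$, for some open neighborhood $C^\circ\subset C$ of $x_C$.

Only now do we build stage $j$, using these sets $C^\circ$ and $N_C=2^jn_j$. Once all stages are built, define $\mu$ by (7). Then $\mu(\Gamma)\ge1-\varepsilon$, and $n_j\nu(D)\le2^{-j}$ for every $D\in\mathcal C_j$.

*Step 3: proof of (5).* Let $x\in\Gamma\cap D$, where $D\in\mathcal C_j$ is a child of $C$. With probability at least $1-2^{1-j}$, a sample of size $n_j$ has no point in $D$ and at least $k_{n_j}$ points at $z_C$. By (8), the $k_{n_j}$ nearest neighbors of $x$ then all equal $z_C$.

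*Step 4: proof of (4).* Let $\mu_j$ be defined by (7) with $\theta_i$ replaced by zero for $i>j$. It gives the groups of Step 2 their listed masses, and
$$n_j\,d_{TV}(\mu,\mu_j)\le n_j\sum_{i>j}\theta_i\le2^{-j}.\tag{12}$$

Take $x$, $D$ and $C$ as in Step 3. Under $\mu_j$, relation (8) shows that the first three blocks seen from $x$ are $\Gamma\cap D$, $\{z_C\}$ and $(\Gamma\cap C)\setminus D$. By (R), any two of the remaining groups are either strictly ordered or entirely at one common distance from $x$. They therefore form blocks as in Step 1.

Let $\eta'$ be the resulting profile. Exchanging its first two steps gives a member $\eta$ of $\mathcal E_j$, and $\|\eta-\eta'\|_1\le2\nu(D)$. Moreover, $x\in C^\circ\cap Z$. Combining (9), (11) and (12), we obtain under $\mu$
$$\mathbb E\,p_{n_j}(x;L_{(1)},\dots,L_{(n_j)})\ge P_{n_j}(x,\eta)-2^{1-j}-2^{-j}\ge1-2^{2-j}.\qquad\square$$

**Proof of Lemma 3.** Build the tree with $C^\circ=C$ and $\theta_j=\varepsilon2^{-j}$. Give the root at least $1/\varepsilon$ children. To each cell $D\in\mathcal C_j$ with $j\ge2$, attach the *window*
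$$I_D=\big[\theta_{j+1}^2\,\nu(D),\ \nu(D)/(\varepsilon\theta_j)\big].$$
Children of the same cell share one window. Choose the numbers $N_C$ one after another, so large that each new window of stage $j$ lies below $2^{-j}$ and below all earlier windows.

Let $\Gamma_1,\dots,\Gamma_M$ be the intersections of $\Gamma$ with the cells of stage 2. For $x\in\Gamma$, let $C_j$ denote its cell at stage $j$. For any fixed $k$, the points $x$ with $k/n\in\bigcup_{j\ge2}I_{C_j}$ all lie in a single cell other than the root. Their $\nu$-measure is therefore at most $\varepsilon$. This bound also applies to a data-driven $k$, because $k$ does not depend on the query.

Fix $x\in\Gamma$. Let $A_j$ count the sample points in $C_j$, and let $B_j$ count those at $z_{C_j}$. Consider the event
$$A_j\le n\nu(C_j)/\theta_j\quad\text{and}\quad B_j\ge\lfloor n\theta_{j+1}^2\nu(C_j)\rfloor\qquad\text{for all }j\ge2.\tag{13}$$
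By Markov's inequality, the first condition fails with probability at most $\theta_j$. The variable $B_j$ is binomial with mean $m=n\theta_{j+1}\nu(C_j)$. The second condition is trivial if $\theta_{j+1}m<1$. Otherwise, Chebyshev's inequality bounds its failure probability by $4/m\le4\theta_{j+1}$. So (13) fails with probability at most $3\varepsilon/2$.

Suppose that (13) holds and that $k/n$ lies in none of the windows of $x$. Let $j\ge2$ be the first index for which $k/n$ lies above $I_{C_j}$. Then $A_j<\varepsilon k$. If $j=2$, this is the required bound. If $j>2$, then $k/n$ lies below $I_{C_{j-1}}$, and hence $k\le B_{j-1}$. By (8), all $k$ neighbors lie in $C_j$ or at $z_{C_{j-1}}$, so fewer than $\varepsilon k$ of them lie in $\Gamma$.

Including the event $x\notin\Gamma$, the total exceptional probability is at most $\varepsilon+\varepsilon+3\varepsilon/2<4\varepsilon$. □

### 6.4. Exact Cancellation in Hilbert Space

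**Proof of Lemma 4.** Fix an integer $J\ge2/\varepsilon$. Put
$$N_1=2J^2,\qquad N_{j+1}=4^jJ,\qquad M_j=N_1\cdots N_j,\qquad q_j=M_j^{-1}-M_{j+1}^{-1}\qquad(j\ge1).$$
Thus $\sum_{j\ge1}q_j=1/N_1$. Choose signs $\chi(a)=\pm1$, for $1\le a\le N_1$, with sum zero.

Consider words $v$ with $v_1\in\{1,\dots,N_1\}$ and $v_i\in\{0,\dots,N_i\}$ for $i\ge2$. Take an orthonormal family consisting of one vector $e_v$ for each nonempty finite word and one further vector $e_*$. For a word $v$ of length $j\le\infty$, set
$$\Phi(v)=\sum_{i\le j}2^{-i/2}e_{(v_1,\dots,v_i)}.$$
If $\omega\ne v$ is an infinite word whose longest common prefix with $v$ has length $i$, then
$$\|\Phi(\omega)-\Phi(v)\|^2=2^{1-i}-2^{-j}.\tag{14}$$

Let $\Gamma$ be the image of the infinite words without the letter 0, and let $\nu$ be the image of the uniform product measure on these words. Let $\xi_0$ have density $\chi(\omega_1)$ with respect to $\nu$.

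Fix $x=\Phi(\omega)\in\Gamma$ and write $\chi=\chi(\omega_1)$. For a signed measure $\sigma$, let $\Pi_x\sigma$ be its image under $z\mapsto\|z-x\|^2$, and let $\|\sigma\|$ be its total variation. By (14),
$$\Pi_x\xi_0=\chi\sum_{i\ge1}q_i\,\delta_{2^{1-i}}-\frac{\chi}{N_1}\,\delta_2=\chi\sum_{i\ge1}q_i\,(\delta_{2^{1-i}}-\delta_2).\tag{15}$$
We reproduce (15) with an atomic measure of small mass that does not depend on $x$.

*Small distances.* For $i\ge2$, put $\lambda_i(a)=1$ if $a\ge1$, and $\lambda_i(0)=1-N_i$. Then $\sum_a\lambda_i(a)=1$ and $\sum_{a\ne\omega_i}\lambda_i(a)=0$. For $j\ge1$, define
$$\sigma_j=\sum_{v\text{ of length }j}\chi(v_1)\prod_{i=2}^j\lambda_i(v_i)\;\delta_{\Phi(v)}.$$
Group the words by the length $i$ of their longest common prefix with $\omega$. The total weight is $-\chi$ for $i=0$, zero for $0<i<j$, and $\chi$ for $i=j$. Hence
$$\Pi_x\sigma_j=\chi\,(\delta_{2^{-j}}-\delta_{2-2^{-j}}),\qquad\|\sigma_j\|\le2^jM_j.\tag{16}$$

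*Large distances.* The unit vector $w=N_1^{-1/2}\sum_a\chi(a)e_{(a)}$ satisfies $\langle x,w\rangle=\chi/(2J)$. Let $0\le a<b\le1$ with $b-a\le1/J$, and put $t=J(b^2-a^2)/2$. Since $t\le(a+b)/2$, there is $s\ge0$ with $t^2+s^2=(a^2+b^2)/2$. As $\|x\|=1$, the points $z_\pm=\pm tw+se_*$ satisfy
$$\|x-z_\pm\|^2=1+\frac{a^2+b^2}2\mp\chi\,\frac{b^2-a^2}2.$$
Thus $\Pi_x(\delta_{z_+}-\delta_{z_-})=\chi(\delta_{1+a^2}-\delta_{1+b^2})$. For $1\le\alpha<2$, divide $[\sqrt{\alpha-1},1]$ into $J$ equal intervals and add the corresponding measures. The images telescope, so the sum $\tau_\alpha$ satisfies
$$\Pi_x\tau_\alpha=\chi\,(\delta_\alpha-\delta_2),\qquad\|\tau_\alpha\|\le2J.\tag{17}$$

*Conclusion.* Set
$$\sigma=q_1\tau_1+\sum_{j\ge1}q_{j+1}\,(\sigma_j+\tau_{2-2^{-j}}).$$
By (15)–(17), we have $\Pi_x\sigma=\Pi_x\xi_0$ for every $x\in\Gamma$, and
$$\|\sigma\|\le\frac{2J}{N_1}+\sum_{j\ge1}\frac{2^j}{N_{j+1}}=\frac2J\le\varepsilon.$$
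The atoms of $\sigma$ have finitely many nonzero coordinates, so they lie outside $\Gamma$. Therefore $\xi=\xi_0-\sigma$ satisfies $|\xi|(\Gamma)=1$ and $\|\xi\|\le1+\varepsilon$, and it vanishes on every ball centered in $\Gamma$. Its support lies in the union of the compact range of $\Phi$ and the unit disc of the plane spanned by $w$ and $e_*$. □
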